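# The Exact Exploration–Accuracy Tradeoff for Estimating the Nernst Potential of a Hidden Markov Ion Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately a feedback-controlled patch clamp experiment can estimate the Nernst potential of a single ion channel when at most a fraction α of the samples is spent away from that potential. The channel is a mixing hidden Markov model in Gaussian noise, with unknown and smooth voltage dependence. Voltages are chosen from an interval, and the gating state persists when the voltage changes. We construct a strongly consistent, asymptotically normal algorithm that needs no channel parameters. No controller with the same budget has smaller local asymptotic minimax risk. For α = 0 the optimal variance is that of averaged stochastic approximation. If the gating at the Nernst potential is correlated in time, every positive budget does strictly better, and the gain has exact order α log(1/α) as α → 0. In a three-state example with sample-by-sample voltage control, a 10% budget divides the optimal variance by more than 5.6.**

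***Index Terms*—Adaptive exploration, controlled hidden Markov model (HMM), local minimax risk, Nernst potential, patch clamp, stochastic approximation.**

## I. Introduction

An ion channel switches at random between conducting and nonconducting conformations. While it conducts, it carries a current $I(v)$ that depends on the applied voltage $v$. The zero $v^*$ of this curve is the Nernst potential. It is hard to measure because, as $v$ approaches $v^*$, the openings disappear into the noise.

Krishnamurthy and Yin [1], building on [2], treated the choice of voltage as a learning problem in which experiments away from $v^*$ are costly. Their main result [1, Theorem 3] concerns a random search on a finite set of voltages. It states that the exploration probability tends to zero and that the best voltage is eventually visited more often than any other. They also show that more exploration reduces the asymptotic covariance of the visit frequencies [1, Theorem 2].

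That analysis has three limitations. It assumes unbiased Gaussian estimates of $I(v)$, although at $v^*$ the record is white noise and the HMM is not identifiable. Its limiting visit frequencies give positive mass to every wrong voltage. Finally, it balances exploration against accuracy only within one family of algorithms.

We work directly with the HMM and optimize over all controllers. With voltages in an interval, and under the conditions of Section II, the optimal asymptotic variance at exploration budget $\alpha$ is

$$\Gamma(\alpha)=\frac{\sigma^2(v^*)}{I'(v^*)^2\,J(\alpha)}. \tag{1}$$

Here $\sigma^2$ is the noise variance and $J$ is an information rate defined in Section III. Our main result, Theorem 2, gives an algorithm that attains (1) without knowing the channel, together with a matching local minimax lower bound. For $\alpha=0$, the fraction of time that it spends in any neighborhood of $v^*$ tends to one.

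Theorem 1 describes $J$. If $p$ is the open probability at $v^*$, then $J(0)=p^2$. For correlated gating, $J(\alpha)-p^2$ has order $\alpha\log(1/\alpha)$ as $\alpha\to0$. The gain arises because a measurement far from $v^*$ reveals whether the channel was open during neighboring measurements near $v^*$.

Section II gives the model and discusses existing methods. Section III presents the algorithm and the theorems, including a companion result for a fixed finite set of voltages. Section IV works out an example. The proofs are in the Appendix.

## II. Controlled Ion Channel Model

### A. Hidden Markov Model for the Measured Current

Let $V$ be a compact interval. The gating state $s_k$ lies in a finite set $S$, and $g:S\to\{0,1\}$ indicates a nonempty set of open states. At voltage $v_k$ the measured current is

$$y_k=I(v_k)g(s_k)+\sigma(v_k)w_k, \tag{2}$$

where $w_k$ is standard normal and independent of $s_k$ and the past. Given everything up to time $k$, the next state has law $A(v_k)(s_k,\cdot)$. The initial law is arbitrary.

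Fix a batch length $\Delta\ge1$. A *controller* chooses one voltage for each batch of $\Delta$ samples, using earlier measurements and an independent random seed. We assume the following.

- **(C1)** $I'$ is Lipschitz. There is an interior point $v^*$ such that $I(v)$ has the sign of $v-v^*$, and $\beta=I'(v^*)>0$.
- **(C2)** $A$ and $\sigma>0$ are Lipschitz on $V$.
- **(C3)** There is a nonnegative primitive matrix $Q$ with $A(v)\ge Q$ entrywise for all $v$.

Condition (C3) permits forbidden transitions, as in the three-state model of [1]. Write $A_*=A(v^*)$ and $\sigma_*=\sigma(v^*)$. Let $\mu$ be the stationary law of $A_*$, and let $p=\sum_s\mu(s)g(s)>0$.

### B. Existing Approaches

1) *Search on a finite set.* Beyond [1], [2], bandit theory gives optimal logarithmic allocation for unimodal problems [3] and for finding the mean closest to a threshold [4]. It also gives optimal identification under monotonicity [5]. These results use independent observations, so one measurement cannot help to interpret another through a hidden state.

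2) *Averaged stochastic approximation.* One can apply the Robbins–Monro recursion to $y_k$ and average the iterates [6], [7]. At $v^*$ the mean current has slope $p\beta$ and the noise is white. The standard covariance formula therefore gives $\sigma_*^2/(p\beta)^2$. For linear problems driven by an uncontrolled Markov chain, the averaged covariance is known to be instance optimal [8]. Here it equals $\Gamma(0)$, and for correlated gating every positive budget improves on it.

3) *Information-based design.* The closest work in method is that of Thorbergsson and Hooker [9]. They approximately maximize the Fisher information of a partially observed controlled chain by dynamic programming, for a model known up to the parameter of interest. They do not prove that a controller ignorant of the model attains the optimum. Efficiency bounds over adaptive designs are known for independently sampled units [10].

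*Approach of This Paper:* We alternate between *holding* near $v^*$ and *probing* elsewhere. This is related to the classical tail current protocol, which opens channels at one voltage and measures them at another [11]. A random sign change makes our estimating functions exactly unbiased at $v^*$, whatever the kinetics. Protocols can then be compared empirically without fitting the HMM.

## III. Optimal Control of the Patch Clamp Experiment

### A. Exploration Cost and Local Risk

A controller has *exploration cost at most* $\alpha$ if, for every $\varepsilon>0$,

$$\limsup_{n\to\infty}\frac1n\#\{k\le n:|v_k-v^*|>\varepsilon\}\le\alpha\quad\text{w.p.1}. \tag{3}$$

Accuracy is measured over nearby channels, which rules out estimators tuned to one value of $v^*$. For each $\varepsilon>0$, fix a smooth $\psi:V\to[0,1]$ that equals 1 for $|v-v^*|\le\varepsilon/2$ and 0 for $|v-v^*|\ge\varepsilon$. Let $\mathbf P_t$ and $\mathbf E_t$ refer to the channel with $I$ replaced by $I_t=I+t\psi$. For small $|t|$ this channel satisfies (C1), with Nernst potential $v_t^*=v^*-t/\beta+O(t^2)$.

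### B. The Information Rate

The *reference experiment* has $L$ samples, where all lengths are multiples of $\Delta$. In each batch a randomized feedback policy either holds, which applies $v^*$, or probes at a voltage of its choice. Put

$$Z=\sum_{k\le L,\ k\text{ held}}g(s_k)w_k .$$

This is a sum of martingale differences, so $\mathbf EZ^2\le L$. Let $\mathcal G$ be generated by the seed and the measurements. The *information* of the policy is

$$\|\mathbf E[Z\mid\mathcal G]\|_2^2=\sup_\varphi\,(2\mathbf E\varphi Z-\mathbf E\varphi^2)=\sup_{\varphi\ne0}\frac{(\mathbf E\varphi Z)^2}{\mathbf E\varphi^2}, \tag{4}$$

where $\varphi$ ranges over $L^2(\mathcal G)$. It equals $\sigma_*^2$ times the Fisher information about the open-state current of the held samples.

Let $F_L(\alpha)$ be the supremum of (4) when $s_1\sim\mu$ and the expected number of probe samples is at most $\alpha L$. Define

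$$J(\alpha)=\lim_{L\to\infty}F_L(\alpha)/L. \tag{5}$$

**Theorem 1:** Assume (C1)–(C3).

(a) The limit (5) exists. The function $J$ is continuous, concave and nondecreasing on $[0,\infty)$, with $J(0)=p^2$.

(b) For $0<\alpha\le1$,
$$J(\alpha)\le p^2+C\min\{\alpha\log(e/\alpha),\ e^{-\Delta/C}\},$$
where $C$ depends only on $A_*$ and $g$.

(c) Suppose that $g(s_k)$ has nonzero autocovariance at some positive lag under the stationary chain $A_*$. Then there is $c>0$, depending on the channel and on $\Delta$, such that for all small $\alpha>0$,
$$J(\alpha)\ge p^2+c\,\alpha\log(1/\alpha).$$

*Remark:* The policy behind (c) probes just after an unusually large held measurement. This feedback is necessary for the logarithm: policies whose actions ignore the held measurements gain only $O(\alpha)$ (Appendix A). Part (b) shows that the benefit of probing decays exponentially with the batch length.

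### C. A Learning Algorithm That Attains the Tradeoff

A *design* consists of a length $L$, a hold/probe policy and a statistic $\varphi$ of the seed and the measurements. Call it *simple* if:

- the seed takes finitely many values, with rational probabilities;
- for each seed value, the actions and $\varphi$ are step functions built on finitely many rational boxes, taking rational values or the value "hold."

Fix an enumeration of these countably many designs.

To run a *mirrored block at $x$*, draw a fair sign $\kappa\in\{-1,1\}$ and execute the design, applying voltage $x$ whenever it holds. Multiply each held measurement by $\kappa$ before passing it to the policy and to $\varphi$. The output is $X=\kappa\varphi$. At $x=v^*$, the data passed to the design are independent of $\kappa$. Thus $X$ has mean zero from every initial state.

**Algorithm 1:** Epoch $j=1,2,\ldots$ has $n_j=\Delta j^{10}$ samples. Put $\ell=\lceil\log(j+1)\rceil$.

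- `Step 1`: (Localization.) Bisect $V$ a total of $\lceil4\log_2j\rceil$ times. Each time, take $\Delta j^9$ samples at the midpoint, and keep the lower half if their average is positive and the upper half otherwise. Let $x$ be the midpoint of the final interval.
- `Step 2`: (Design selection.) The candidates are those of the first $\ell$ designs with $L\le\ell$ and $|\varphi|\le\ell$. For each candidate, run $j^9$ mirrored blocks at each of $x\pm j^{-2}$, with average outputs $\bar X^\pm$. Set $\hat B=j^2(\bar X^+-\bar X^-)/2$. Let $\hat W$ be the average of $X^2$, and $\hat a$ the fraction of probe samples, in the first run. Among candidates with $\hat a\le\alpha+1/\ell$ and $\hat B\ge1/\ell$, select one that minimizes $L\hat W/\hat B^2$.
- `Step 3`: (Measurement.) Fill the rest of the epoch with mirrored blocks of the selected design at $x$, holding during any leftover samples. With $\bar X$ the average output, set $\theta_j=x-\bar X/\hat B$.
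- `Step 4`: (Estimate.) At time $n$, report $\hat v_n=\sum n_i\theta_i/\sum n_i$, with sums over completed epochs.

An epoch is abandoned if Steps 1 and 2 would use more than half of it, if one of $x\pm j^{-2}$ is outside $V$, or if no candidate qualifies. The midpoint of $V$ then serves as the voltage for the rest of the epoch and as $\theta_j$. It is also the initial estimate.

Step 3 is a one-step estimator in the sense of Le Cam. Estimating the slope by finite differences goes back to Venter [12].

**Theorem 2:** Assume (C1)–(C3), and let $\alpha\in[0,1]$ and $\Delta\ge1$. Algorithm 1, whose only inputs are $V$, $\Delta$ and $\alpha$, satisfies (a) and (b).

(a) Its exploration cost is at most $\alpha$, and $\hat v_n\to v^*$ w.p.1.

(b) $\sqrt n(\hat v_n-v^*)$ converges in law to $N(0,\Gamma(\alpha))$. For all $\varepsilon,H>0$,
$$\sup_{|t|\le H/\sqrt n}\big|\,n\mathbf E_t(\hat v_n-v_t^*)^2-\Gamma(\alpha)\big|\to0 .$$

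(c) Conversely, take any controller that satisfies (3) under $\mathbf P_0$, and any estimators $\tilde v_n$ based on its seed and first $n$ measurements. Then
$$\liminf_{\varepsilon\to0}\ \lim_{H\to\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le H/\sqrt n}n\mathbf E_t(\tilde v_n-v_t^*)^2\ge\Gamma(\alpha).$$

*Remark:* The controller in (c) may know everything except $t$. Hence ignorance of the kinetics, the number of states, the noise level and the slope costs nothing to first order.

### D. A Fixed Finite Set of Voltages

Theorem 2 uses increasingly fine voltages. On the finite voltage set of [1], the attraction property can also be strengthened without any assumption on intermediate estimators. The following complement is elementary. It uses sparse forced sampling, as studied for bandits in [13].

**Proposition 1:** Let the voltage be restricted to a finite set on which (C3) holds, $\sigma>0$, and $|I|$ has a unique minimizer $v^\circ$. For every positive nondecreasing $G(n)\to\infty$, there is a controller, not depending on the channel, such that w.p.1
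$$\#\{k\le n:v_k\ne v^\circ\}\le G(n)\quad\text{for all large }n.$$

## IV. Numerical Example: A Potassium Channel

Take the parameters used in [1]: $\sigma=0.3$ pA, $I(30\text{ mV})=2.38$ pA, and

$$A=\begin{bmatrix}0.97&0.03&0\\0.3&0.6&0.1\\0&0.1&0.9\end{bmatrix},$$

with the third state open. Then $p=1/12$, and the lag-$h$ autocovariance of the gating is $\gamma_h=p\,((A^h)_{33}-p)$. For $h=1,\ldots,5$, the entries $(A^h)_{33}$ are, to four places, $0.9,\ 0.82,\ 0.753,\ 0.6950,\ 0.6436$.

Let $\Delta=1$ and probe every tenth sample at 30 mV. In (4), use $\varphi=\sum_{\text{held}}\hat g_kw_k$, where $\hat g_k$ is the best affine predictor of $g(s_k)$ from the nearest probe. The held noises are independent of the gating and of the probes. A held sample at distance $h$ from its probe therefore contributes
$$p^2+\frac{\gamma_h^2}{p(1-p)+(0.3/2.38)^2}.$$
Summing over the distances $1,2,3,4,5,4,3,2,1$ and dividing by 10 gives $J(0.1)>5.6\,p^2$. Thus
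$$\Gamma(0.1)<\Gamma(0)/5.6 .$$
This bound is computed directly and involves no simulation.

## V. Conclusions and Extensions

Under (C1)–(C3), formula (1) is the optimal local risk at every exploration budget, and it can be attained without identifying the HMM.

The results are asymptotic. The enumeration of designs in Algorithm 1 serves generality, and a laboratory version would use a short list of protocols. The model also ignores capacitive transients after voltage steps. Including these transients and finding the leading constant in the $\alpha\log(1/\alpha)$ law are natural next problems.

## Appendix

Fix a multiple $r$ of $\Delta$ and $q_0>0$ such that all entries of $Q^r$ are at least $q_0$. By iterated conditioning, under any controller each state has conditional probability at least $q_0$ after $r$ steps. Constants $C$, $c$ and $\rho\in(0,1)$ may change from line to line.

### A. Proof of Theorem 1

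Define $F_L^+$ like $F_L$, except that the policy chooses $s_1$ as a function of its seed, and $s_{L+1}$ is added to $\mathcal G$. Then $F_L\le F_L^+\le L$. Both functions are nondecreasing. Both are concave, because policies can be mixed through the observed seed.

The next lemma uses backward forgetting [14] and Nummelin's splitting construction [15].

**Lemma 1:** $\sqrt{F_L^+(\alpha)}\le\sqrt{F_L(\alpha)}+C$, uniformly in $L$ and $\alpha$.

*Proof:* We first remove the terminal state. Given $\mathcal G$, the actions are known and the hidden path is an inhomogeneous Markov chain. Let $f_l(s)$ be the density of $y_l$ in state $s$. For a window of $r$ samples starting at $k$, let $K(i,i')$ be the sum of $\prod_l f_l(s_l)A(v_l)(s_l,s_{l+1})$ over paths from $s_k=i$ to $s_{k+r}=i'$. Then
$$q_0\prod_l\min_s f_l(s)\le K(i,i')\le\prod_l\max_s f_l(s).$$
The backward transition probability from $i'$ to $i$ is proportional to $\pi_k(i)K(i,i')$, where $\pi_k$ is the law of $s_k$ given the earlier data. It is therefore at least $\eta\,\pi_k(i)$, where
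$$\eta=q_0\exp\Big(-C\sum_l(1+|w_l|)\Big).$$
These variables $\eta$ are i.i.d. over disjoint windows.

Consequently, revealing $s_{L+1}$ changes the conditional mean of $g(s_k)$ by at most $\prod(1-\eta)$, with the product over $\lfloor(L-k)/r\rfloor$ disjoint windows after $k$. This product is independent of $w_k$ and has $L^2$ norm at most $C\rho^{L-k}$. Held noises $w_k=y_k/\sigma_*$ are observed. Summing over $k$ shows that $\mathbf E[Z\mid\mathcal G]$ changes by $O(1)$ in $L^2$.

We next remove the choice of initial state. Let $\underline f(y)>0$ be the minimum of the measurement density over states and voltages. Given the complete past, the joint density of a window's measurements and its terminal state $i'$ is at least $q_0\mu(i')\prod_l\underline f(y_l)$.

We can thus generate successive windows using i.i.d. coins with a fixed positive success probability. On success, the terminal state has law $\mu$ and is independent of the seed and all measurements so far. Let $T$ be the end of the first successful window, capped at $L$. It has a geometric tail.

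A new policy simulates the old seed, $T$ and $y_1,\ldots,y_T$ as part of its own seed. It continues the old policy for $L-T$ samples on a real channel started from $\mu$, and then holds for $T$ samples. The simulated data and their real continuation have the law of the old run, and no probes are added.

The part of $Z$ that is lost has norm at most $\sum_k\|w_k\mathbf 1\{T\ge k\}\|_2=O(1)$. The part that is added has squared norm at most $\mathbf ET=O(1)$. The new policy sees all the old measurements, so the lemma follows. ∎

*Block decomposition.* Cut a run into $N$ consecutive blocks, with corresponding sums $Z^{(m)}$. Let $\mathcal H_m$ contain the seed, the measurements through block $m$, and the states at all block boundaries up to the end of block $m$, including $s_1$.

Given $\mathcal H_m$, the earlier hidden states are independent of the future. Hence $\mathbf E[Z^{(m)}\mid\mathcal H_N]=\mathbf E[Z^{(m)}\mid\mathcal H_m]$. These variables are martingale differences, so

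$$\|\mathbf E[Z\mid\mathcal H_N]\|_2^2=\sum_m\|\mathbf E[Z^{(m)}\mid\mathcal H_m]\|_2^2. \tag{6}$$

*Part (a).* Cut $n$ samples into $N=\lfloor n/L\rfloor$ blocks of length $L$ and one shorter block. Given $\mathcal H_{m-1}$, a full block is an experiment of the type that defines $F_L^+$. By (6) and concavity,
$$F_n^+(\alpha)\le NF_L^+\Big(\frac{\alpha n}{NL}\Big)+L\le\frac nLF_L^+(\alpha)+L .$$
So $F_L^+(\alpha)/L$ converges to its infimum. By Lemma 1, $F_L(\alpha)/L$ has the same limit.

The limit is concave and nondecreasing, hence continuous for $\alpha>0$. Always holding gives $\mathbf E[Z\mid\mathcal G]=p\sum w_k$, so $J\ge p^2$. The value and continuity at zero follow from (b).

*Part (b).* Take a policy for $n$ samples started from $\mu$. Let $un$ be its expected number of probe batches, so $u\le\alpha/\Delta$. Let $\mathcal K_k$ contain the seed, $y_1,\ldots,y_k$, and the states $s_l,s_{l+1}$ for every probe sample $l\le k$. The information is at most the sum of the expected squared increments of the martingale $\mathbf E[Z\mid\mathcal K_k]$.

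Let $b$ be the sample following the last probe before $k$, with $b=1$ if there is none. Held measurements have a likelihood that does not depend on the state. Given $\mathcal K_{k-1}$, the path $s_b,\ldots,s_k$ is therefore a chain with matrix $A_*$. It starts from a known state, or from $\mu$ if $b=1$.

If $k$ is held, the increment is $p_kw_k$, where $p_k=\mathbf E[g(s_k)\mid\mathcal K_{k-1}]$. Here $|p_k-p|\le C\rho^{k-b}$, and $p_k=p$ if $b=1$. Held samples thus contribute at most $n(1-\Delta u)p^2+Cun$.

If $k$ is a probe, the increment is
$$\sum_{l=b}^{k-1}\big(\mathbf E[g(s_l)\mid\mathcal K_{k-1},s_k]-\mathbf E[g(s_l)\mid\mathcal K_{k-1}]\big)w_l. \tag{7}$$
It vanishes unless $k$ begins a probe batch. Since $A_*^h(i,i')=\mu(i')(1+O(\rho^h))$, Bayes' rule bounds the coefficient of $w_l$ by $C\rho^{k-l}$. So (7) is bounded in absolute value by $CU_k$, where $U_k=\sum_{l<k}\rho^{k-l}|w_l|$.

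By convexity, $\mathbf Ee^{cU_k^2}\le2$ for a fixed $c>0$. Jensen's inequality then gives $\mathbf E[U_k^2;E]\le Ca\log(e/a)$ for every event $E$ of probability $a$. Summing over $k$ and using the concavity of $a\log(e/a)$, the information per sample is at most
$$p^2-\Delta p^2u+Cu\log(e/u).$$
Using $u\le\alpha$ gives the first bound. Maximizing over $u$ gives $p^2+Ce^{-\Delta p^2/C}$, which is the second.

For the remark after Theorem 1, suppose that the actions ignore held measurements. Given the actions, the held noises are then still i.i.d. standard normal. The conditional second moment of (7) is bounded, and the gain is $O(\alpha)$.

*Part (c).* Let the autocovariance at lag $h$ be $\gamma\ne0$, and fix $v\ne v^*$. Use cycles of fixed length $D\ge h+\Delta$. In each cycle, let $l+h$ be the first sample of the last batch. Probe at $v$ during that batch if $|w_l|>z$, and hold at all other times. With $a=\mathbf P(|w_l|>z)$, the probe fraction is $\alpha=a\Delta/D$.

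The probe decisions depend only on held noises. Condition on these decisions and telescope the product of transition matrices against powers of $A_*$. This shows that every $s_k$ has law within $O(a)$ of $\mu$.

Put $X_0=p\sum_{\text{held}}w_k$. Over $n$ samples,
$$2\mathbf EX_0Z-\mathbf EX_0^2=\mathbf E\sum_{\text{held}}(2pg(s_k)-p^2)\ge n(p^2-Ca).$$
For each cycle define the observable variable
$$Y=\mathbf 1\{|w_l|>z\}\,w_l\,\big(y_{l+h}/I(v)-p\big).$$
Changing the sign of $w_l$ preserves the law of the run and all actions. It changes the sign of $Y$ and of the $l$th terms of $Z$ and $X_0$. It leaves their other terms, and the other cycles' variables $Y$, unchanged. So $Y$ is orthogonal to all of the latter.

Also, $w_l$ is independent of $(s_l,s_{l+h},w_{l+h})$. With $a_2=\mathbf E[w_l^2;|w_l|>z]$, it follows that
$$\mathbf EY(Z-X_0)=a_2(\gamma+O(a)),\qquad\mathbf EY^2\le C_1a_2 .$$
Insert $\varphi=X_0+(\gamma/C_1)\sum Y$ in (4). This gives
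$$J(\alpha)\ge p^2-Ca+\frac{a_2}{D}\Big(\frac{\gamma^2}{C_1}-Ca\Big).$$
Since $a_2\ge az^2$ and $z^2\sim2\log(1/a)$ as $a\to0$, part (c) follows. ∎

### B. Proof of Theorem 2(a) and (b)

Run a design in the reference experiment from state $s$. Let $b_s=\mathbf E_s[\varphi Z]/\sigma_*$ and $W_s=\mathbf E_s\varphi^2$. Let $a_s$ be the expected probe fraction and $P(s,\cdot)$ the law of $s_{L+1}$.

All entries of $P^r$ are at least $q_0$, so $P$ has a unique stationary law $\nu$. Put
$$B=\beta\sum_s\nu_sb_s,\qquad W=\sum_s\nu_sW_s,\qquad a=\sum_s\nu_sa_s .$$
When $B\ne0$, define the efficiency $\mathcal E=(\mathbf E_\nu\varphi Z)^2/(LW)$. Then
$$LW/B^2=\sigma_*^2/(\beta^2\mathcal E). \tag{8}$$

**Lemma 2:** Every simple design with $B\ne0$ has $\mathcal E\le J(a)$. The supremum of $\mathcal E$ over simple designs with $B>0$ and $a\le\alpha$ is $J(\alpha)$.

*Proof:* Concatenate $N$ mirrored blocks in the reference experiment, starting from $\nu$. Both the outputs and the block sums $Z^{(m)}$ have mean zero given the complete past. Within a block the two signs cancel, so $\mathbf EX_mZ^{(m)}=\mathbf E_\nu\varphi Z$. Using the sum of the outputs in (4) gives $F^+_{NL}(a)\ge NL\mathcal E$. Letting $N\to\infty$ proves the first claim.

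For $\alpha=0$, hold for one batch and let $\varphi$ approximate $\sum y_k$ in $L^2$. The efficiency tends to $p^2$.

For $\alpha>0$, fix $\alpha'<\alpha$. Choose a policy within 1 of $F_L(\alpha')$, and take $\varphi=\mathbf E[Z\mid\mathcal G]$. Consider the three expectations $\mathbf E\varphi Z$, $\mathbf E\varphi^2$ and the expected number of probes. We can make the design simple while changing each by at most 1, as follows.

First truncate $\varphi$. By Carathéodory's theorem, the resulting triple is attained by a seed with at most four values, whose probabilities we approximate by rationals. Then approximate the actions and $\varphi$ almost everywhere by rational step functions. The joint density of states and measurements is continuous in the probe voltages and has a Gaussian envelope, so dominated convergence applies.

Given $\eta>0$, prefix $R$ held samples whose measurements are ignored. Choose $R$, independently of $L$, so that the state after the prefix has law between $(1-\eta)\mu$ and $(1+\eta)\mu$ from every start. The prefix terms of $Z$ are orthogonal to $\varphi$, so the three expectations change by $O(\eta L)$. For large $L$ we obtain
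$$B>0,\qquad a\le\alpha'+O(\eta),\qquad\mathcal E\ge J(\alpha')-O(\eta).$$
Let $\eta\to0$ and then $\alpha'\uparrow\alpha$. ∎

Fix $\varepsilon$ and $H$, and consider epoch $j$ under $\mathbf P_t$ with $|t|\le Hj^{-5}$. The notation $\tilde O$ hides fixed powers of $\ell$. An event is *overwhelming* if its failure probability is $O(j^{-b})$ for every $b$. All bounds are uniform in $t$ and over candidate designs.

**Lemma 3:** Let $j^{-4}\le\delta\le\varepsilon/2$ and $|x-v^*|\le\delta$. For large $j$, a mirrored block at $x$ started in state $s$ satisfies
$$\mathbf E_tX=\beta b_s(x-v_t^*)+\tilde O(\delta^2). \tag{9}$$
Its second moment, expected probe fraction and terminal law are within $\tilde O(\delta)$ of $W_s$, $a_s$ and $P(s,\cdot)$.

*Proof:* Each one-step kernel is within $O(\delta)$ of the reference kernel in total variation. The block laws are thus within $O(L\delta)$, which gives the last three claims.

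Let $\Phi(i)$ be the mean of $\varphi$ when held samples have open-state current $i$, noise level $\sigma(x)$ and matrix $A(x)$, while probes follow $\mathbf P_t$. Symmetry of the noise gives
$$\mathbf E_tX=\tfrac12\big(\Phi(i)-\Phi(-i)\big),\qquad i=I_t(x)=\beta(x-v_t^*)+O(\delta^2).$$
Differentiating the Gaussian densities yields $|\Phi''|\le2L\ell/\sigma(x)^2$. It also shows that $\Phi'(0)$ is the expectation, at $i=0$, of $\varphi\sum_{\text{held}}g(s_k)y_k/\sigma(x)^2$.

Truncate the held measurements at $\pm\ell$, at a cost of $\tilde O(e^{-c\ell^2})$, and use the total variation bound again. This gives $\Phi'(0)=b_s+\tilde O(\delta)$, and (9) follows. ∎

*Averages over blocks.* Since $P^r\ge q_0$, every $f:S\to\mathbb R$ admits a solution of $u-Pu=f-\nu f$ with $\|u\|_\infty\le C\|f\|_\infty$. Let $s^1,\ldots,s^N$ be the initial states of consecutive blocks.

By Lemma 3, $\sum_m(f(s^m)-\nu f)$ is a martingale with increments $O(\|f\|_\infty)$, plus an error $\|f\|_\infty\tilde O(1+N\delta)$. Azuma's inequality shows that, with overwhelming probability,
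$$\frac1N\sum_mf(s^m)=\nu f+\|f\|_\infty\tilde O(\delta+N^{-1/2}). \tag{10}$$
Let $\xi_m$ be the $m$th output minus its mean given the complete past. By (9) and (10),
$$\bar X=\bar\xi+B(x-v_t^*)+\tilde O(\delta^2+\delta N^{-1/2}). \tag{11}$$
Azuma's inequality also puts the averages of $X$, $X^2$ and the probe fraction within $\tilde O(N^{-1/2})$ of the averages of their conditional means. The estimates in the next three steps hold with overwhelming probability.

*Step 1.* For small $t$, the current $I_t(v)$ has the sign of $v-v_t^*$ and magnitude at least $c|v-v_t^*|$. At each bisection point, the argument for (10) with $P=A(v)$ shows that at least a fraction $q_0/2$ of the samples are open. The average noise is $\tilde O(j^{-9/2})$.

A wrong half can therefore be kept only when the bisection point is within $\tilde O(j^{-9/2})$ of $v_t^*$. By induction, every retained interval lies within that distance of $v_t^*$. Hence $|x-v^*|=O(j^{-4})$.

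*Step 2.* Apply the estimates above with $\delta=O(j^{-2})$ and $N=j^9$. For every candidate,
$$|\hat B-B|+|\hat W-W|+|\hat a-a|=\tilde O(j^{-2}).$$
Every fixed design with $B>0$ and $a\le\alpha$ thus qualifies for large $j$. Every qualifying design has $a\le\alpha+2/\ell$ and $B\ge1/(2\ell)$, and its criterion is within $\tilde O(j^{-2})$ of $LW/B^2$.

Lemma 2, equation (8) and the continuity of $J$ now show that the selected design satisfies
$$LW/\hat B^2=\Gamma(\alpha)+o(1), \tag{12}$$
with a deterministic bound on the error. Steps 1 and 2 use $\tilde O(j^9)$ samples, so the epoch is not abandoned.

*Step 3.* Here $NL=n_j(1-\tilde O(1/j))$ and $\delta=O(j^{-4})$. By (11),
$$\theta_j-v_t^*=-\frac{\bar\xi}{\hat B}+(x-v_t^*)\frac{\hat B-B}{\hat B}+\tilde O(j^{-8})=-\frac{\bar\xi}{\hat B}+\tilde O(j^{-6}). \tag{13}$$
Moreover, $\bar\xi=\tilde O(j^{-5})$ and the probe fraction is at most $\alpha+o(1)$.

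*Conclusion.* Take $t=0$. By the Borel–Cantelli lemma, w.p.1 these estimates hold in all but finitely many epochs. Then $\theta_j\to v^*$, and the holding voltages tend to $v^*$. Each epoch is negligible compared with the total length of the earlier ones. This proves (a).

For (b), put $M_j=-n_j\bar\xi/\hat B$, with $M_j=0$ in abandoned epochs. The design, $N$ and $\hat B$ are fixed before Step 3. So $M_j$ is a sum of martingale differences, each bounded deterministically by $\tilde O(1)$.

By Lemma 3, (10) and (12), its predictable variation is $n_j(\Gamma(\alpha)+o(1))$ with overwhelming probability. Off that event, all the quantities involved are bounded by a power of $j$. Together with (13), this gives
$$\mathbf E_tM_j^2=n_j(\Gamma(\alpha)+o(1)),\qquad\|n_j(\theta_j-v_t^*)-M_j\|_2=\tilde O(j^4).$$

If $m$ epochs are complete at time $n$, then $n\sim\Delta m^{11}/11$. The condition $|t|\le H/\sqrt n$ implies $|t|\le Hj^{-5}$ for all $j\le m$. The remainders have total norm $\tilde O(m^5)=o(\sqrt n)$.

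Orthogonality of the $M_j$ now gives the uniform risk limit. Under $\mathbf P_0$, the predictable variation of $\sum_{j\le m}M_j$, divided by $n$, tends to $\Gamma(\alpha)$ w.p.1, and the increments are uniformly $o(\sqrt n)$. The martingale central limit theorem completes the proof of (b). ∎

### C. Proof of Theorem 2(c)

The voltages are functions of the seed and the measurements. The Fisher information about $t$ in $n$ samples is therefore
$$\mathcal I_n(t)=\|\mathbf E_t[\Lambda\mid\mathcal G]\|_2^2,\qquad\Lambda=\sum_{k\le n}\psi(v_k)g(s_k)w_k/\sigma(v_k).$$
It is nondecreasing in $n$. Fix $L$ and extend the run to $N=\lceil n/L\rceil$ blocks. The decomposition (6) applies equally to $\Lambda$.

*One block.* Condition on $\mathcal H_{m-1}$. Let $a$ be the conditional expected fraction of samples in block $m$ with $|v_k-v^*|>\varepsilon/2$. Put $\varphi=\mathbf E_t[\sigma_*\Lambda^{(m)}\mid\mathcal H_m]$. We claim that
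$$\mathbf E_t[\varphi^2\mid\mathcal H_{m-1}]\le F_L^+(a+\omega)+\omega, \tag{14}$$
where $\omega\to0$ as $\varepsilon,t\to0$ with $L$ fixed, uniformly over policies and initial states.

Using extra independent randomness, label a batch at voltage $v$ as "held" with probability $\psi(v)$. Put $Z'=\sum_{\text{labeled}}g(s_k)y_k/\sigma_*$. The mean of $Z'$ over the labels differs from $\sigma_*\Lambda^{(m)}$ by $O(L(\varepsilon+|t|))$ in $L^2$.

Now run the same policy in the reference experiment, holding in labeled batches and probing at the requested voltage otherwise. There $Z'=Z$. The two joint laws of labels, states and measurements are within $O(L(\varepsilon+|t|))$ in total variation. In particular, the expected probe fraction in the reference experiment is at most $a+o(1)$.

Let $\varphi_K$ be $\varphi$ clipped to $[-K,K]$. Fourth moments are bounded by a constant $C_L$, so
$$\mathbf E_t\varphi^2\le2\mathbf E_t[\varphi_K\sigma_*\Lambda^{(m)}]-\mathbf E_t\varphi_K^2+C_L/K^2 .$$
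For fixed $K$, replacing $\sigma_*\Lambda^{(m)}$ by $Z'$ and passing to the reference law changes the right side by $o(1)$. This uses the bounded second moments of $Z'$ under both laws.

By (4), the result is at most $F_L^+(a+o(1))+C_L/K^2+o(1)$. Since $K$ is arbitrary, (14) follows.

*The whole run.* Let $\bar a_t$ be the $\mathbf P_t$-expected fraction of the first $NL$ samples with $|v_k-v^*|>\varepsilon/2$. By (6), (14) and concavity,
$$\sigma_*^2\,\mathcal I_n(t)\le N\big(F_L^+(\bar a_t+\omega)+\omega\big). \tag{15}$$
For $|t|\le H/\sqrt n$, the chain rule for the complete data bounds the relative entropy of $\mathbf P_t$ with respect to $\mathbf P_0$ on these samples by $CH^2$. Hence every event $E$ of the run satisfies
$$\mathbf P_t(E)\le\frac{CH^2+\log2}{\log(1/\mathbf P_0(E))}.$$
Condition (3) under $\mathbf P_0$ therefore gives $\bar a_t\le\alpha+o(1)$, uniformly in these $t$.

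We use the van Trees inequality [16]. For a smooth family of densities and a smooth prior density $\lambda$ that vanishes at the endpoints of its interval,
$$\int\mathbf E_t(\tilde v_n-v_t^*)^2\lambda\,dt\ge\frac{\big(\int(dv_t^*/dt)\lambda\,dt\big)^2}{\int\mathcal I_n\lambda\,dt+\int(\lambda')^2/\lambda\,dt}.$$
Take the squared-cosine prior on $[-H/\sqrt n,H/\sqrt n]$, for which the last integral is $\pi^2n/H^2$. Note that $dv_t^*/dt\to-1/\beta$ as $t\to0$.

Fix $\alpha'>\alpha$ and $\omega_0>0$. For all sufficiently small $\varepsilon$, (15) gives
$$\liminf_n\ \sup_{|t|\le H/\sqrt n}n\mathbf E_t(\tilde v_n-v_t^*)^2\ge\frac{\beta^{-2}}{\dfrac{F_L^+(\alpha')+\omega_0}{L\sigma_*^2}+\dfrac{\pi^2}{H^2}} .$$
Let $H\to\infty$, $\varepsilon\to0$, $L\to\infty$ and $\alpha'\downarrow\alpha$, in that order. By Theorem 1(a) and Lemma 1, the bound tends to $\Gamma(\alpha)$. ∎

### D. Proof of Proposition 1

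In round $m$, take $m\Delta$ consecutive samples at each voltage. Schedule the rounds so sparsely that they use at most $G(n)/2$ of the first $n$ samples.

Consider the mixtures $(1-q)N(0,\tau^2)+qN(i,\tau^2)$, with $q\in[0,1]$ and $\tau>0$, whose distribution function is uniformly within $m^{-1/3}$ of the empirical one at $v$ in round $m$. Let $D_m(v)$ be the infimum of $|i|$ over these mixtures, with $\inf\emptyset=\infty$. Between rounds, apply a voltage that minimizes $D_m$.

The stationary measurement law at $v$ is a mixture of this form, with $i=I(v)$ and $q\ge q_0$. Apply the martingale argument for (10) at $m$ equally spaced quantiles of this law. By the Borel–Cantelli lemma, the true mixture is feasible for all large $m$, w.p.1. Thus $D_m(v)\le|I(v)|$ eventually.

Suppose that $\liminf D_m(v)<|I(v)|$. Then a subsequence of feasible parameters converges to some $(i,q,\tau)$ with $|i|<|I(v)|$ and $\tau\in[0,\infty]$. Their distribution functions converge to the true one, which excludes $\tau=0$ and $\tau=\infty$.

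We obtain two equal finite normal mixtures, only one of which has a component centered at $I(v)$. This contradicts the identifiability of finite normal mixtures [17]. Hence $D_m(v)\to|I(v)|$ for every $v$.

Only finitely many samples outside the rounds are therefore taken at wrong voltages, and their number is eventually below $G(n)/2$. ∎
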